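# Invertible Context-Free Grammars with a Fixed Number of Exceptions to Reversibility Are Efficiently Learnable from Positive Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakakibara showed that a context-free grammar can be identified from positive examples of its unlabelled parse trees, with polynomial update time, if it is reversible, that is, invertible and reset-free. We show that reset-freeness may fail at any fixed number of places unknown to the learner. Fix the terminal alphabet, a bound $m\ge2$ on the length of right-hand sides, and a number $k$. Then the invertible grammars with at most $k$ exceptional productions or start symbols are identified, up to structural equivalence, in polynomial time from samples of polynomial size, where repeated subtrees are counted once. The same holds relative to any fixed distinguishing function, so that Fernau's classes are the case $k=0$. The degree of our polynomial bounds is $m^{O(k+1)}$. In the case without a distinguishing function, we show that every learner needs a data bound of degree at least $m^k$.

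## 1 Introduction

We study how to recover a context-free grammar from the shapes of its parse trees, called *skeletons*, when only correct examples are supplied. Sakakibara [Sak92] solved this problem for reversible grammars by extending an algorithm of Angluin [Ang82]. Fernau [Fer07] widened the result by giving the learner a fixed finite classification of trees, a *distinguishing function*, and requiring reversibility only within each type. We extend both results with an algorithm that has the following properties.

**(1) The unknown grammar may have exceptions.** A reversible grammar cannot contain two productions that differ only in one nonterminal of the right-hand side. The following grammar breaks this rule once.

$$
\begin{aligned}
\mathit{Sent}&\to \mathit{NP}\ \mathit{VP} & \mathit{NP}&\to d\,n\mid \mathit{NP}\ \mathit{PP}\\
\mathit{PP}&\to p\ \mathit{NP} & \mathit{VP}&\to v\ \mathit{NP}\mid v\ \mathit{PP}
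\end{aligned}
$$

Given enough examples, Sakakibara's algorithm merges $\mathit{NP}$ with $\mathit{PP}$, and from then on accepts a prepositional phrase as a subject. A distinguishing function prevents this only if it was chosen in advance to separate the two phrases. Our algorithm needs only an upper bound $k$ on the number of exceptions. The grammar must still be invertible, and exceptions are counted in that form.

For a fixed distinguishing function, one exception already leads outside every bounded union of Fernau's languages (Proposition 1). As $k$ grows, our classes cover all $\varepsilon$-free context-free grammars of the given rank, up to structural equivalence. By Gold's theorem [Gol67], the bound $k$ therefore cannot be withheld from the learner.

**(2) Only positive examples are used.** The algorithm asks no queries and makes no assumption about the order or frequency of the examples. Every conjecture contains the sample, and no conjecture properly contains the target. Before convergence, a conjecture may have more than $k$ exceptions.

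**(3) Both time and data are polynomial.** Fix the alphabet, the rank $m$, the distinguishing function and $k$. A conjecture is computed in time polynomial in the sample. It is correct as soon as the sample includes a certain set with polynomially many distinct subtrees (Theorem 9). The degree of the data bound is exponential in $k$, and this is unavoidable (Theorem 10).

The proof has two parts. We first construct small test sets that detect overgeneralization for grammars with $k$ exceptions. We then show that such test sets yield an efficient learner for any class of invertible grammars.

## 2 Preliminaries

A finite nonempty terminal alphabet $\Sigma$ and an integer $m\ge2$ are fixed throughout.

A *skeleton* is a tree $\sigma(s_1,\dots,s_\ell)$ with $1\le\ell\le m$, where each $s_i$ is a terminal or a skeleton. A *context* is obtained from a skeleton by replacing one occurrence of a subskeleton, possibly the whole tree, by a hole $\square$. Filling the hole of $c$ with a skeleton $s$ gives $c[s]$.

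For a finite set $S$ of skeletons, $\|S\|$ is the number of distinct subskeletons of its members, and $\|s\|=\|\{s\}\|$. We store skeletons and contexts with equal subtrees shared. This form is computable in polynomial time from the written form, and it allows equality tests in polynomial time. A running time polynomial in $\|S\|$ is thus also polynomial in the written length of $S$.

We order the terminals arbitrarily and put them before all skeletons. Skeletons are compared by number of nodes, then by number of children of the root, and then lexicographically by their children. This is a well-order, it is computable in polynomial time on the shared form, and $s<s'$ implies $c[s]<c[s']$.

A *grammar* $G=(N,\Sigma,P,I)$ has productions $A\to\alpha$ with $\alpha\in(N\cup\Sigma)^*$ and $1\le|\alpha|\le m$, and a set $I\subseteq N$ of start symbols. A nonterminal *derives* a skeleton if the skeleton arises from one of its parse trees by relabelling the internal nodes with $\sigma$. We assume that every nonterminal derives some skeleton. We put $|G|=|P|$, so that $|N|\le|G|$. The set of skeletons derived from start symbols is $K(G)$. Grammars $G$ and $G'$ are *structurally equivalent* if $K(G)=K(G')$.

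A grammar is *invertible* if distinct productions have distinct right-hand sides. A skeleton $s$ is then derived by at most one nonterminal. We call it the *$G$-value* of $s$ and write $G(s)$. For a terminal $a$ we put $G(a)=a$. If $G(s)$ and $G(s')$ are equal, or both undefined, then the same holds for $G(c[s])$ and $G(c[s'])$.

Since several start symbols are allowed, the subset construction makes every grammar structurally equivalent to an invertible one [McN67]. A finite set $S$ equals $K(G)$ for its *primitive grammar* $G$, which has one nonterminal and one production for each subskeleton. This grammar is invertible and has size $\|S\|$.

## 3 Structural Identification with Polynomial Time and Data

A learner maps finite sets of skeletons to grammars. A finite set $C\subseteq K(G)$ is a *characteristic sample* of $G$ for the learner if the learner outputs one and the same grammar, structurally equivalent to $G$, on every finite $S$ with $C\subseteq S\subseteq K(G)$.

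Every enumeration of $K(G)$ eventually includes $C$. Running such a learner on the successive initial segments therefore identifies $G$ structurally in the limit.

Following de la Higuera [Hig97], we say that a class is *structurally identifiable with polynomial time and data* if some learner runs in time polynomial in $\|S\|$, and every $G$ in the class has a characteristic sample $C$ with $\|C\|$ polynomial in $|G|$. In particular, $C$ has polynomially many members.

Sharing is needed in this definition even for reversible grammars. The productions $A_0\to a$ and $A_{i+1}\to A_iA_i$ describe a single skeleton of exponential written length.

## 4 Condition for Efficient Positive Inference

Angluin [Ang80] characterized identification from positive data by the existence of effectively enumerable finite "telltale" sets. We use the following stronger condition on a class $\mathcal G$ of invertible grammars.

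**Condition P.** There is a deterministic polynomial-time algorithm which, given any invertible grammar $H$, computes a finite set $T(H)\subseteq K(H)$ such that no $G\in\mathcal G$ satisfies
$$T(H)\subseteq K(G)\subsetneq K(H).$$

The set $T(H)$ is required also when $H$ lies outside $\mathcal G$. This allows a learner to pass through conjectures outside the class.

## 5 Reversible Grammars with Exceptions

A *distinguishing function* is a map $\delta$ from skeletons to a finite set of *types* such that $\delta(s)=\delta(s')$ implies $\delta(c[s])=\delta(c[s'])$ for every context $c$. It is computed by a finite tree automaton. A grammar is *typed* if, for each nonterminal, all skeletons it derives have the same type. We call this the type of the nonterminal.

In a typed grammar, a *reset* is either

- a pair of productions $A\to\alpha B\beta$ and $A\to\alpha C\beta$, where $B$ and $C$ are distinct nonterminals of the same type, or
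- a pair of distinct start symbols of the same type.

The class $\mathcal R(\delta,k)$ consists of the typed invertible grammars in which one can *mark* at most $k$ productions and start symbols in total, so that every reset has a marked member. We write $\mathcal R(k)$ when $\delta$ is constant.

Thus $\mathcal R(0)$ gives Sakakibara's reversible grammars, and $\mathcal R(\delta,0)$ gives Fernau's $\delta$-distinguishable languages of skeletons. Every invertible grammar belongs to some $\mathcal R(k)$.

**Proposition 1.** *For every $\delta$ and every $d\ge1$, there is a set of skeletons that has a grammar in $\mathcal R(1)$ and a grammar in $\mathcal R(\delta,1)$, but is not a union of $d$ sets with grammars in $\mathcal R(\delta,0)$.*

*Proof.* Take $a\in\Sigma$, and let $x_1=\sigma(a)$ and $x_{i+1}=\sigma(x_i)$. Suppose that $\delta$ has $g$ types. The sequence $\delta(x_i)$ is an orbit of a map on the types. From $i=g$ onward it therefore runs through a cycle of distinct types, say of length $\pi$.

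Put $n=(d+1)g$ and $L=\{x_i:i\ge n\}$. This set is generated by
$$X_1\to a,\qquad X_{i+1}\to X_i\quad(1\le i<n+\pi-1),\qquad X_n\to X_{n+\pi-1},$$
with start symbols $X_n,\dots,X_{n+\pi-1}$. Marking the last production shows that this grammar is in $\mathcal R(\delta,1)$. The same construction with $1$ in place of $\pi$ gives a grammar in $\mathcal R(1)$.

Suppose that $L$ is a union of $d$ sets with grammars in $\mathcal R(\delta,0)$. Among $x_n,\dots,x_{n+dg}$ there are two, $x_i$ and $x_{i+p}$ with $1\le p\le dg$, that have the same type and lie in the same one of these sets, say $K(G)$. Since $G$ has at most one start symbol of each type, $G(x_i)=G(x_{i+p})$.

The number $p$ is a multiple of $\pi$, so $\delta(x_j)=\delta(x_{j+p})$ for all $j\ge g$. Since $G$ has no reset, downward induction gives $G(x_j)=G(x_{j+p})$ for $g\le j\le i$. Hence $x_j\in K(G)$ for the $j\equiv i\pmod p$ with $g\le j<g+p$. But $j<n$, a contradiction. ∎

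A single exception can affect the whole grammar. Let terminals $a,b,c$ act on nonterminals $1,\dots,n$ as the cycle $(1\,2\cdots n)$, the transposition $(1\,2)$, and the map that sends $1$ to $2$ and fixes the rest. Take a production $j\to i\,x$ whenever $x$ sends $i$ to $j$, add $1\to a$, and make $1$ the start symbol. This grammar has one reset. The three maps generate all maps on $\{1,\dots,n\}$, so each subset of the nonterminals is exactly the set that fits some context. In a reversible grammar, at most one nonterminal fits a context.

The rest of this section proves the following result.

**Proposition 2.** *For fixed $\delta$ and $k$, the class $\mathcal R(\delta,k)$ satisfies Condition P, with a time bound of degree $m^{O(k+1)}$.*

### Construction of the test set

If $K(H)$ is empty, take $T(H)=\emptyset$. Otherwise minimize $H$ as a deterministic tree automaton [Bra68], form its product with $\delta$, and delete useless nonterminals. This takes polynomial time and preserves $K(H)$. We may therefore assume that:

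- $H$ is invertible and typed;
- every nonterminal occurs in a parse tree from a start symbol;
- any two distinct nonterminals of the same type are *separated* by a context, which gives members of $K(H)$ for the skeletons derived from one of them and nonmembers for those derived from the other.

Let $n=|H|$. For each nonterminal $q$, choose a *canonical skeleton* $t_q$ with $H(t_q)=q$. By choosing them bottom-up, we ensure that subskeletons of canonical skeletons are canonical.

A *link* from $q'$ to $q$ consists of a production $q\to\alpha$ and an occurrence of $q'$ in $\alpha$. Its context is $\sigma(\alpha)$ with this occurrence replaced by $\square$ and every other occurrence of a nonterminal $B$ replaced by $t_B$. A *path* is a possibly empty sequence of consecutive links. We identify it with the composition of their contexts.

For each $q$, let $v_q$ be a shortest path from $q$ to a start symbol. In particular, $v_q=\square$ when $q$ is a start symbol. We form sets of contexts $W(q)$ by first putting $v_q$ into $W(q)$. Then, for each pair of distinct nonterminals of the same type, we choose a separating context and put it into the set of the nonterminal for which it gives members of $K(H)$. Breadth-first search on pairs of values, including the undefined value, finds such a context with at most $(n+1)^2$ links. By construction, $e[s]\in K(H)$ whenever $e\in W(H(s))$.

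A path *avoids* a set $D$ of nonterminals if none of its links ends in $D$. Let $\Pi$ consist of the following paths and all their initial segments:

- the paths $v_q$;
- for each $D$ with $|D|\le k$ and each pair $q',q$, one shortest path from $q'$ to $q$ avoiding $D$, if there is one.

There are $O(n^{k+3})$ paths in $\Pi$, each with at most $n$ links.

We build skeletons by two kinds of *operations*.

1. Choose a production $q\to\alpha$ of $H$. In $\sigma(\alpha)$, replace each occurrence of a nonterminal $B$ by a skeleton of $H$-value $B$.
2. Choose a path in $\Pi$, say starting at $q'$. Fill its hole with a skeleton of $H$-value $q'$.

The *cost* of a skeleton is the least number of operations needed to build it. Here canonical skeletons are free, and the result of an operation may be reused any number of times. Define
$$r=(k^2+1)\,m^{2k+1},\qquad T(H)=\{\,e[s] : s\text{ has cost at most }r,\ e\in W(H(s))\,\}.$$

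Then $T(H)\subseteq K(H)$. In a sequence of at most $r$ operations, each argument is a canonical skeleton or one of fewer than $r$ earlier results. Since $k,m,r$ are constants, there are $O(n^{(k+3)r})$ such sequences. Each produces skeletons of shared size $O(n)$. Thus $T(H)$ is computable in polynomial time of degree $O((k+1)r)=m^{O(k+1)}$.

### Correctness of the test set

Let $G\in\mathcal R(\delta,k)$ satisfy $T(H)\subseteq K(G)\subseteq K(H)$, and fix a marking of $G$. We must show that $K(G)=K(H)$.

If $s$ has cost at most $r$, then $v_{H(s)}[s]\in K(G)$, so $G(s)$ is defined. For each nonterminal $q$ of $H$, put
$$F(q)=\{G(s): H(s)=q,\ s\text{ has cost at most }r\}.$$
Define $F^-(q)\subseteq F(q)$ in the same way, using cost less than $r$. All members of $F(q)$ have the type of $q$. If $q$ is a start symbol of $H$, they are start symbols of $G$, because $\square\in W(q)$.

**Lemma 3.** *The sets $F(q)$ are pairwise disjoint.*

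*Proof.* Suppose that $s,s'$ have cost at most $r$, that $G(s)=G(s')$, and that $H(s)\ne H(s')$. Since $G$ is typed, $H(s)$ and $H(s')$ have the same type. After exchanging $s$ and $s'$ if necessary, there is $e\in W(H(s))$ with $e[s']\notin K(H)$. However, $e[s]\in T(H)\subseteq K(G)$, and so $e[s']\in K(G)\subseteq K(H)$. ∎

Let $\mu(q)$ be the number of marked productions whose left-hand side lies in $F(q)$, and let $D=\{q:\mu(q)>0\}$. Lemma 3 gives $|D|\le k$.

**Lemma 4.** *(a) Let $u\in\Pi$ start at $q$ and avoid $D$. If $s,s'$ have $H$-value $q$, cost less than $r$, and distinct $G$-values, then $G(u[s])\ne G(u[s'])$.*

*(b) $|F^-(q)|\le k+1$ for every $q$.*

*Proof.* Take some skeletons of $H$-value $q$ and cost less than $r$. Apply to all of them the successive links of a path in $\Pi$ starting at $q$. Since $\Pi$ contains the initial segments of the path, all intermediate skeletons have cost at most $r$. After a link ending in $q'$, their $G$-values therefore lie in $F(q')$.

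Suppose that this link sends $h$ distinct $G$-values $B_1,\dots,B_h$ to one value $A$. Then $G$ has productions $A\to\alpha B_i\beta$ for $1\le i\le h$, with common $\alpha$ and $\beta$. The $B_i$ have the same type, so any two of these productions form a reset. At least $h-1$ of them are marked. Summing over $A$, we see that the link reduces the number of distinct $G$-values by at most $\mu(q')$. This proves (a).

For (b), start with one skeleton for each member of $F^-(q)$ and follow $v_q$. This path repeats no nonterminal. By Lemma 3, the total reduction is at most the number of marked productions. The values left at the end are start symbols of one type, so at most one of them is unmarked. Hence $|F^-(q)|\le k+1$. ∎

Call an operation *safe* if it uses a production with left-hand side outside $D$, or a path avoiding $D$.

Let $Z$ be a set that contains the canonical skeletons and whose members can all be built together with at most $k^2m^{2k+1}$ operations. Put $V_0=Z$. Obtain $V_{j+1}$ from $V_j$ by adding the results of all safe operations with arguments in $V_j$. Let
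$$R_j(q)=\{G(s):s\in V_j,\ H(s)=q\}.$$

A member of $V_j$ can be built from $Z$ with at most $1+m+\dots+m^{j-1}<m^j$ operations. For $j\le2k+1$ its cost is therefore less than $r$, and $R_j(q)\subseteq F^-(q)$.

The next lemma says that these sets stop growing after a number of stages independent of $H$.

**Lemma 5.** *$R_{2k+1}(q)=R_{2k}(q)$ for every $q$.*

*Proof.* Say that $q$ *grows at stage $j$* if $R_j(q)\ne R_{j-1}(q)$. We consider only $1\le j\le2k+1$.

Suppose that $q$ grows at stage $j\ge2$, and consider a safe operation that produces a new value. Some argument $s$ of the operation has $G(s)\notin R_{j-2}(H(s))$. Otherwise we could replace all arguments by members of $V_{j-2}$ with the same $G$-values and $H$-values, and obtain the new value at stage $j-1$. Consequently some $q'$ grows at stage $j-1$ and has a path to $q$ avoiding $D$.

We now prove by induction on $j$ that, if $q$ grows at stage $j$, then
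$$|R_j(q)|\ge1+\lceil j/2\rceil.$$
For $j=1,2$ this holds because $R_0(q)$ contains $G(t_q)$.

For $j\ge3$, apply the preceding observation twice. We obtain $q''$ that grows at stage $j-2$ and has a path to $q$ avoiding $D$. Since $|D|\le k$, the family $\Pi$ contains such a path $u$. Filling $u$ with members of $V_{j-2}$ of $H$-value $q''$ gives members of $V_{j-1}$. By Lemma 4(a) and the induction hypothesis,
$$|R_j(q)|\ \ge\ |R_{j-1}(q)|+1\ \ge\ |R_{j-2}(q'')|+1\ \ge\ 1+\lceil j/2\rceil.$$

Growth at stage $2k+1$ would thus give $k+2$ members of $F^-(q)$, contrary to Lemma 4(b). ∎

*Proof of Proposition 2.* It remains to deal with the productions of $H$ whose left-hand side is in $D$. Begin with $Z$ equal to the set of canonical skeletons, and repeat the following step as long as possible.

> If a production with left-hand side $q\in D$, applied to members of $V_{2k}$, gives a skeleton $s$ with $G(s)\notin R_{2k}(q)$, add $s$ to $Z$ and form the sets $V_j$ anew.

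Each addition requires fewer than $m^{2k+1}$ further operations. After $i\le k^2$ additions, $Z$ therefore meets the assumption preceding Lemma 5, and every candidate $s$ has cost less than $r$.

An added skeleton supplies a member of $F^-(q)$, for some $q\in D$, that differs from $G(t_q)$ and from those supplied earlier for $q$. By Lemma 4(b), there are at most $k|D|\le k^2$ such members altogether. Hence the process stops after at most $k^2$ additions.

Let $R(q)=R_{2k}(q)$ for the final $Z$. We claim that every skeleton $s$ with $H(s)=q$ has $G(s)\in R(q)$, and we argue by induction on $s$. The induction hypothesis lets us replace each child of the root that is a skeleton by a member of $V_{2k}$ with the same $G$-value and $H$-value. This does not change $G(s)$. If $q\notin D$, the resulting skeleton lies in $V_{2k+1}$, and Lemma 5 proves the claim. If $q\in D$, the claim holds because the process has stopped.

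For a start symbol $q$ of $H$, all members of $R(q)\subseteq F(q)$ are start symbols of $G$. Thus $K(H)\subseteq K(G)$. ∎

## 6 Learning Algorithm

Let $\mathcal G$ be any class of invertible grammars satisfying Condition P. The algorithm $RT$ treats the sample as if it were the entire target. It refines an observation table until its grammar contains the sample and the sample contains the test set of the grammar.

For the analysis, we describe the procedure for an arbitrary set $M$ of skeletons. The learner runs it with $M=S$.

The procedure keeps finite sets $Q\subseteq U$ of skeletons and a finite set $E$ of contexts. The *row* of a skeleton $s$ is $\{e\in E:e[s]\in M\}$. The following invariants hold at the beginning of each round.

- Every $p\in U$ has the form $\sigma(x_1,\dots,x_\ell)$ with all $x_i\in Q\cup\Sigma$.
- Every $p\in U$ has a nonempty row, and exactly one member $[p]$ of $Q$ has that row.

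The *current grammar* $H$ has nonterminals $Q$, start symbols $Q\cap M$, and a production $[p]\to x_1\cdots x_\ell$ for each $p=\sigma(x_1,\dots,x_\ell)\in U$. It is invertible, and by induction $H(q)=q$ for $q\in Q$. Note that $H$-values are themselves skeletons.

**Algorithm $RT$**

*Input:* a set $M$ of skeletons.

*Output:* an invertible grammar.

*Procedure:* Start with $Q=U=E=\emptyset$ and repeat the following round.

1. Form the current grammar $H$.
2. If $M\not\subseteq K(H)$, let $t$ be the least member of $M\setminus K(H)$. Otherwise, if $T(H)\not\subseteq M$, let $t$ be the least member of $T(H)\setminus M$. If neither case applies, output $H$ and stop.
3. Set $(c,s)=(\square,t)$. Writing $s=\sigma(s_1,\dots,s_\ell)$, repeat the following descent.
   - If some $H(s_i)$ is undefined, take the first such $i$. Continue with $s_i$ and its context in $c[s]$.
   - Otherwise replace the children $s_i$ by $H(s_i)$ inside $c[s]$, one at a time from the left. If a replacement changes whether the whole skeleton is in $M$, take the first such $i$. Continue with $s_i$ and the context it has at that moment.
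   - If no replacement changes membership, put $p=\sigma(H(s_1),\dots,H(s_\ell))$ and go to step 4.
4. Add $c$ to $E$ and $p$ to $U$. While some member of $U$ has a row different from all rows of members of $Q$, add the least such member to $Q$.

We now analyze its correctness, running time and use of data.

**Lemma 6.** *Suppose that $M=K(G)$ for an invertible grammar $G$. Then the invariants are maintained, every current grammar has size at most $|G|$, and the procedure stops within $2|G|+1$ rounds. Its output satisfies $T(H)\subseteq M\subseteq K(H)$.*

*Proof.* Call a pair $(c,s)$ *faulty* in either of two cases:

- $H(s)$ is undefined and $c[s]\in M$;
- $H(s)$ is defined and exactly one of $c[s]$ and $c[H(s)]$ is in $M$.

The skeleton $t$ lies in exactly one of $M$ and $K(H)$. Moreover, $t\in K(H)$ if and only if $H(t)$ is defined and lies in $M$. Thus $(\square,t)$ is faulty. Both kinds of descent lead from a faulty pair to a faulty pair. At the end of step 3, the pair $(c,s)$ is therefore faulty, and $c[p]\in M$ if and only if $c[s]\in M$.

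If $H(s)$ is undefined, then $p$ was not in $U$, and its new row contains $c$. If $H(s)$ is defined, then $p$ was already in $U$ with $[p]=H(s)$, and $c$ separates $p$ from $[p]$. The old contexts separate $p$ from all other members of $Q$, so $Q$ grows in step 4.

Adding a context keeps distinct rows distinct and nonempty rows nonempty. Hence step 4 restores the invariants, and $|Q|+|U|$ increases in every round but the last.

Every member of $U$ has a nonempty row, so its $G$-value is defined. Distinct members of $Q$ have distinct rows, so they have distinct $G$-values. It follows that distinct members of $U$ use distinct productions of $G$ at their roots. Therefore $|Q|\le|U|\le|G|$, which gives both bounds. The last assertion is the stopping condition. ∎

**Theorem 7.** *On every finite input $S$, the algorithm $RT$ runs in time polynomial in $\|S\|$. Its output $H$ satisfies $S\subseteq K(H)$, and no $G\in\mathcal G$ satisfies $S\subseteq K(G)\subsetneq K(H)$.*

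*Proof.* Apply Lemma 6 to the primitive grammar of $S$. There are at most $2\|S\|+1$ rounds, and each current grammar has size at most $\|S\|$. Step 2 takes polynomial time by bottom-up evaluation and Condition P. In particular, $\|t\|$ is polynomially bounded.

The descent has at most $\|t\|$ steps. In each context that it forms, the path to the hole has at most $\|t\|$ internal nodes. The trees beside this path are terminals, subskeletons of $t$, or members of $Q$. Since $Q$ is closed under subskeletons, these contexts have polynomial shared size. Steps 1, 3 and 4 therefore make polynomially many membership tests on skeletons of polynomial shared size.

The output satisfies $T(H)\subseteq S\subseteq K(H)$. The last assertion follows from Condition P. ∎

**Theorem 8.** *Every $G\in\mathcal G$ has a characteristic sample $C$ for $RT$ with $\|C\|$ polynomial in $|G|$.*

*Proof.* Consider the procedure with $M=K(G)$, and call this the *ideal run*. By Lemma 6 it stops with a grammar $H_G$ such that $T(H_G)\subseteq K(G)\subseteq K(H_G)$. Condition P gives $K(H_G)=K(G)$.

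The procedure consults $M$ in only two ways. It tests individual skeletons for membership, and it asks for the least member of $M\setminus K(H)$, if any. Let $C$ consist of all skeletons whose membership test succeeds in the ideal run, together with all these least members.

Let $C\subseteq S\subseteq K(G)$. We show by induction on the steps that the run on $S$ coincides with the ideal run.

- A successful membership test remains successful, because its skeleton is in $C$.
- An unsuccessful test remains unsuccessful, because $S\subseteq K(G)$.
- If $K(G)\setminus K(H)$ is empty, so is $S\setminus K(H)$. Otherwise its least member belongs to $C$, and is also the least member of $S\setminus K(H)$.

Thus the output on $S$ is $H_G$.

It remains to bound $\|C\|$. Let $t$ be the least member of $K(G)\setminus K(H)$ for a current grammar $H$. Suppose that two distinct subskeletons of $t$ have the same $G$-value and the same, possibly undefined, $H$-value. Replacing an occurrence of the larger by the smaller gives a smaller member of $K(G)\setminus K(H)$, which is impossible. Hence $\|t\|\le|G|(|G|+1)$.

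Each set $T(H)$ has shared size polynomial in $|G|$, since $|H|\le|G|$. There are at most $2|G|+1$ rounds. The estimates in the proof of Theorem 7 now show that the ideal run tests polynomially many skeletons, each of polynomial shared size. ∎

If the time bound in Condition P has degree $d\ge1$, the bounds in these two proofs have degree $O(d)$. Combining them with Proposition 2 gives our main result.

**Theorem 9.** *Fix $\Sigma$, $m\ge2$, a distinguishing function $\delta$ and $k\ge0$. The class $\mathcal R(\delta,k)$ is structurally identifiable from positive examples with polynomial time and data, with bounds of degree $m^{O(k+1)}$. On every sample from a grammar $G$ in the class, the skeleton set of the conjecture contains the sample and does not properly contain $K(G)$.*

The exponential dependence of the degree on $k$ is necessary for the data, whatever the running time.

**Theorem 10.** *Fix $k\ge0$ and $m\ge2$. For every $n\ge2$ there is a reversible grammar $G_0$ with $|G_0|\le3m^kn$ that has the following property. For any learner that has characteristic samples for all grammars in $\mathcal R(k)$, every characteristic sample of $G_0$ has $n^{m^k}$ members.*

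*Proof.* Take a complete $m$-ary tree of height $k$. Denote the children of an internal node $v$ by $v_1,\dots,v_m$. Partition $\{1,\dots,nm^k\}$ into sets $J_v$ of size $n$, one for each leaf $v$. The productions of $G_0$ are
$$X_1\to a,\qquad X_{i+1}\to X_i\quad(1\le i<nm^k),$$
$$B_v\to X_iX_i\quad(v\text{ a leaf},\ i\in J_v),\qquad B_v\to B_{v_1}\cdots B_{v_m}\quad(v\text{ internal}).$$
Its start symbol is $B_{\mathrm{root}}$. This grammar is reversible and has the stated size. A member of $K(G_0)$ corresponds to a choice of one index $i_v\in J_v$ for each leaf, so $|K(G_0)|=n^{m^k}$.

Fix $t\in K(G_0)$, with indices $i_v$. We construct $G_t\in\mathcal R(k)$ with $K(G_t)=K(G_0)\setminus\{t\}$. Keep the productions for the $X_i$. For a node $v$ of height $h$, replace $B_v$ by nonterminals $(v,0),\dots,(v,h+1)$.

At a leaf $v$, use $(v,1)\to X_iX_i$ for $i=i_v$, and $(v,0)\to X_iX_i$ for the other $i\in J_v$. At a node $v$ of height $h\ge1$, use, for all $b_1,\dots,b_m\in\{0,\dots,h\}$, the production
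$$(v,b)\to(v_1,b_1)\cdots(v_m,b_m),\qquad
b=\begin{cases}h+1&\text{if }b_1=\dots=b_m=h,\\ (b_1+\dots+b_m)\bmod(h+1)&\text{otherwise.}\end{cases}$$
The start symbols are $(\mathrm{root},0),\dots,(\mathrm{root},k)$.

The grammar $G_t$ is invertible. Changing exactly one $b_i$ changes $b$, and distinct productions at a leaf differ in both positions. Thus no two productions form a reset, and marking $k$ of the start symbols shows that $G_t\in\mathcal R(k)$.

By induction on $h$, the nonterminal $(v,h+1)$ derives exactly the part of $t$ at $v$, and $(v,0),\dots,(v,h)$ together derive all other skeletons derived by $B_v$. Hence $K(G_t)=K(G_0)\setminus\{t\}$.

Suppose that a characteristic sample $C$ of $G_0$ omits $t$, and let $C_t$ be a characteristic sample of $G_t$. On input $C\cup C_t$, the learner must output a grammar structurally equivalent to both $G_0$ and $G_t$. This is impossible, so $C=K(G_0)$. ∎

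## 7 Concluding Remarks

We have shown that efficient learning from positive structural examples survives any fixed number of exceptions to reset-freeness. For $\mathcal R(k)$, the best possible degree of the data bound lies between $m^k$ and $m^{O(k+1)}$. For $k=0$ the merging algorithms of Sakakibara and Fernau remain preferable, since they are faster and always return the least consistent member of the class. We have not treated exceptions to invertibility.

It matters that the exceptions are bounded in total. Suppose that we only required at most two nonterminals to fit each position $A\to\alpha\,\square\,\beta$. The left-branching skeletons of $\{a,b\}^n$ have a reversible grammar of size $2n$. Any one word can be removed within the relaxed class, by recording in each nonterminal the length of the prefix and whether it still agrees with that word. The last argument in the proof of Theorem 10 then forces $2^n$ examples.

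We close with related work. The closest results are those of Sakakibara [Sak92] and Fernau [Fer07]. The $k$-reversible grammars and tree languages of [ODB02, LSG04] relax reversibility by inspecting a bounded neighbourhood, so their parameter differs from ours. A fixed finite typing is also used in recent work on learning from strings [Kur26]. For string languages, Head, Kobayashi and Yokomori [HKY98] placed the reversible languages in an infinite sequence of identifiable families, and the idea of relaxing backward determinism by degrees should be credited to them. Axelsen, Holzer and Kutrib [AHK16] studied the number of irreversible states of a finite automaton as a complexity measure. We know of no earlier polynomial bound on time and positive data for $\mathcal R(k)$ with $k\ge1$.

Several of our tools are known. The observation table is Angluin's [Ang87], adapted to trees in [Sak90, DH07], and the descent follows the counterexample analysis of Rivest and Schapire [RS93]. Besombes and Marion [BM07] learn regular tree languages from positive examples together with actual membership queries. Turning the transcript of a query learner into a sample goes back to Goldman and Mathias [GM96], who also use negative examples. Separating contexts come from conformance testing [Vas73, Cho78]. The counting in Lemma 5 is related to the hitting-set argument for regular branching programs in [BRRY14]. Our contributions are the test set for grammars with exceptions, its use in place of negative information, and the lower bound.
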